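# Steep Regret Matching over Lotteries with Long Finite Memory Learns Approximate Nash Equilibria in Every Finite Game

Claude

*Autonomous unpublished manuscript*

**Abstract** Regret matching with finite memory is known to reach a pure Nash equilibrium in weakly acyclic games. We show that no acyclicity is needed when players choose from rich menus. In any finite $N$-player game, let each player choose from a fine grid of lotteries, let memory be long, and let switching probabilities be a high power of regret. Then, from every initial history, play is almost surely an $\epsilon$-Nash equilibrium in a long-run fraction at least $1-\epsilon$ of the periods. The parameters depend only on $\epsilon$ and the size of the game. There are no mistakes, experiments or samples: every switch goes to a lottery with positive regret. The conclusion also holds, in pure actions, for continuous games that are strictly quasi-concave with scalar actions or strictly concave and analytic in own actions. In two-player games with rational payoffs, a suitable grid and a long memory give exact equilibrium in finite time, also with proportional switching probabilities. No single memory length works for all numbers of players.

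**Keywords** Regret matching · Finite memory · Nash equilibria · Better replies · Uncoupled dynamics

## 1 Introduction

We study the finite-memory version of Hart and Mas-Colell's [10] regret matching introduced by Saran and Serrano [17]. A player looks at those of the last $m$ periods in which she used her current action, and asks what each alternative would have earned in them. She may move to any alternative that would have earned more, and she may stay where she is.

Saran and Serrano prove that this process settles at a pure Nash equilibrium if the game is weakly acyclic under better replies. For other games they obtain a necessary condition on its recurrent classes, and a characterization once random sampling is added. They also show that long-run play can be far from every correlated equilibrium. Bounding memory thus appears to remove the general equilibrium guarantee of regret matching.

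We show that the same process has a general guarantee of its own, and that the guarantee is Nash equilibrium. Take any finite game and let the players' actions be the lotteries in a fine grid. If memory is long and switching probabilities are a high power of regret, play is an approximate Nash equilibrium nearly all the time. There is no restriction on the number of players and no genericity assumption. The result also holds, without lotteries, in two broad classes of games with continuous actions.

The reason is that regret is conditional on the action played. Two nearby actions have almost the same payoffs, but they carry separate records. A player who returns to an action recovers its record, so she can respond to a situation that has since changed. Different players can respond to different past situations. We show that, if play could always return near some non-equilibrium profile, the players could combine their records and move together to an exact equilibrium, from which there is no return.

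Two further results allow proportional switching probabilities, again with long memory. In two-player games with rational payoffs, play on a suitable grid stops at an exact equilibrium. In all the games above, adding an individual stopping rule makes play on a fine grid stop at an approximate equilibrium. We also show that the lotteries need not be observed if each is held for many plays. Finally, memory $m$ can fail in a game with $2m+2$ players, whatever the grid.

Our bounds on the parameters come from compactness and are not explicit. We make no claim about the speed of convergence.

### 1.1 Related Literature

Hart and Mas-Colell [11] show that deterministic uncoupled dynamics in continuous time cannot always lead to Nash equilibrium. The known general positive results rely on search. They include the procedures of Hart and Mas-Colell [12] and regret testing, due to Foster and Young [6] for two players and extended by Germano and Lugosi [8]. In these procedures a dissatisfied player draws a new strategy without regard to how it would have performed. Yongacoglu et al. [18] prove that every finite game has paths to equilibrium along which only players who are not best-replying move. Their moves may lower payoffs. In our process, a player only adopts actions that her record shows to be better.

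For dynamics restricted to improvements, convergence has required special structure. Young [20], Marden et al. [14] and Saran and Serrano [17] assume weak acyclicity. With scalar actions and quasi-concave payoffs, Friedman and Mezzetti [7] treat generic two-player games, and Dindoš and Mezzetti [4] treat a class of aggregative games. Fabrikant et al. [5] construct persistent better-reply cycles in games with two actions per player. Our example in Sect. 5 is in the same spirit, but its cycle survives both lotteries and memory.

We borrow several ideas. Maximizing the number of players who are not best-replying is the device of [18]. Recombining remembered actions into product sets appears in Hurkens [13] and in the sampling result of [17]. Ritzberger and Weibull [15] link product sets closed under better replies to equilibria. The comparison of rare transitions is standard in the study of stochastic stability [19], and Example 5.1 of [17] already exploits the long stays caused by small regrets. The new step is to obtain recombination from conditional regrets averaged over the whole memory.

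### 1.2 Plan of the Paper

Section 2 sets out the games and the process. Section 3 introduces two kinds of paths that bound what the process can do. Section 4 states the convergence results, and Sect. 5 examines the role of memory. All proofs are in Sect. 6.

## 2 Regret Matching on Menus

A game $G$ has players $i=1,\ldots,N$. The action set $X_i$ is a compact convex subset of a Euclidean space and has more than one point. The payoff $\pi_i:X\to[0,1]$ is continuous on $X=\prod_iX_i$. Interiors and gradients are taken relative to the affine hull of $X_i$. The distance between two profiles is the largest distance between their components. Games on $X$ are compared in the supremum norm.

**Definition 2.1** $G$ is *admissible* if one of the following holds.

(I) $G$ is the mixed extension of a finite game, so that $X_i=\Delta(A_i)$ and payoffs are multilinear.

(II) Every player is scalar or analytic. Player $i$ is *scalar* if $X_i$ is an interval and $\pi_i$ is strictly quasi-concave in $x_i$. She is *analytic* if $\dim X_i\ge2$ and each $\pi_i(\cdot,x_{-i})$ is strictly concave on $X_i$ and real-analytic in its interior.

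The set of strictly better replies is
$$U_i(x)=\{y_i\in X_i:\pi_i(y_i,x_{-i})>\pi_i(x)\}.$$
Player $i$ is *unsatisfied* at $x$ if $U_i(x)\neq\emptyset$. In an admissible game, $y_i\in U_i(x)$ implies that the segment $(x_i,y_i]$ lies in $U_i(x)$. An unsatisfied player therefore has better replies arbitrarily close to her action. A profile is an *$\epsilon$-Nash equilibrium* if, for every $i$, each deviation within $X_i$ gains less than $\epsilon$.

Each player has a finite *menu* $M_i\subset X_i$, and $M=\prod_iM_i$. The menus are *$\eta$-dense* if every point of $X_i$ is within $\eta$ of $M_i$, for all $i$.

We run the process of [17] on the finite game with action sets $M_i$. A state is the list $(x^{t-m+1},\ldots,x^t)$ of the last $m$ profiles. The regret of player $i$ for $y_i\in M_i$ is
$$R_i(y_i)=\frac1m\sum_{\substack{t-m<s\le t\\ x_i^s=x_i^t}}\bigl[\pi_i(y_i,x^s_{-i})-\pi_i(x^s)\bigr].\tag{1}$$
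Independently of the others, she switches to $y_i\ne x_i^t$ with probability $q(R_i(y_i))$, and otherwise repeats $x_i^t$. The *switching function* $q\ge0$ satisfies $q(r)>0$ if and only if $r>0$, and it leaves a positive probability of repeating. The proportional rule of [10] is one example. We shall also use
$$q_k(r)=\bigl(\max\{r,0\}/2\bigr)^k,\qquad\text{where }2^k\ge2\sum_i|M_i|.\tag{2}$$

Write $[x]$ for the monomorphic state $(x,\ldots,x)$. By inertia, $[x]$ can be reached from every state whose latest profile is $x$.

## 3 Recall Paths and Primary Paths

In a sequence of profiles $x^0,\ldots,x^T$ in $X$, player $i$ *switches at date $t$* if $x_i^{t+1}\ne x_i^t$. A *witness* for this switch is a date $s\le t$ such that $x_i^s=x_i^t$ and $x_i^{t+1}\in U_i(x^s)$. The *gain* of the witness is $\pi_i(x_i^{t+1},x_{-i}^s)-\pi_i(x^s)$.

**Definition 3.1** The sequence is a *recall path* if every switch has a witness. The set of endpoints of recall paths from $x$, including $x$ itself, is denoted by $\mathcal R(x)$.

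**Definition 3.2** A recall path is *primary* if every switch is witnessed by the first date at which the player used the action she is leaving, and no player $i$ switches away from $x_i^0$ at a date $t\ge1$. We write $x\rightsquigarrow z$ if a finite, possibly empty, chain of primary paths leads from $x$ to $z$.

Recall paths can be concatenated, so $x\rightsquigarrow z$ implies $z\in\mathcal R(x)$. A single better-reply step is a primary path. If $x$ is a Nash equilibrium, then $\mathcal R(x)=\{x\}$.

With long memory the process can follow every primary path, and it only ever follows recall paths.

**Proposition 3.3** (a) *Let $x^0,\ldots,x^T$ be a primary path in $M$ whose first-date witnesses all have gain at least $\gamma\in(0,1]$. Put $\lambda=\gamma/8$ and let $m\ge\lambda^{-T}$. The process can go from $[x^0]$ to $[x^T]$ in at most $2m$ periods, making exactly the switches of the path, each at a regret of at least $\lambda^T$.*

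(b) *Suppose that the process starts at $[x]$ and that all its switches have regret above $\tau\ge0$. Then $x$ and the subsequent profiles form a recall path in which every switch has a witness with gain above $\tau$.*

The next proposition is the central step of the paper.

**Proposition 3.4** *Let $G$ be admissible. If $x$ is not a Nash equilibrium, there is a profile $z$ such that $x\rightsquigarrow z$ and $x$ is not in the closure $\overline{\mathcal R(z)}$.*

**Example 3.5** Write the mixed extension of matching pennies with actions $\xi,\zeta\in[-1,1]$ and payoffs $(1+\xi\zeta)/2$ and $(1-\xi\zeta)/2$. No better-reply step, simultaneous or not, enters the equilibrium $(0,0)$. The action $0$ always pays $1/2$, so it cannot be an improvement for both players at once. If one player already uses it, the other is indifferent. Nevertheless,
$$(\tfrac12,\tfrac12),\quad(\tfrac34,-\tfrac34),\quad(-\tfrac34,-1),\quad(-1,\tfrac34),\quad(\tfrac34,1),\quad(0,0)$$
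is a primary path. All its switches are ordinary better replies except player 1's last one. She has returned to $3/4$, and $0$ was better than $3/4$ when she first used it.

## 4 Results

Let $\mathcal G$ be a compact set of admissible games on $X$. It may consist of a single game. It may also consist of the mixed extensions of all finite games with given action sets and payoffs in $[0,1]$.

**Theorem 4.1** *For every $\epsilon>0$ there are $\eta>0$ and $\bar m$ with the following property. Given $\eta$-dense menus and $m\ge\bar m$, there is a constant $K$ such that, for every $G\in\mathcal G$ and every $q_k$ as in (2), each invariant distribution gives probability at most $K2^{-k}$ to the states whose latest profile is not an $\epsilon$-Nash equilibrium.*

*In particular, if $K2^{-k}<\epsilon$, then from every initial state the long-run frequency of $\epsilon$-Nash equilibria almost surely exceeds $1-\epsilon$.*

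For finite games, the grid, the memory and the exponent can thus be chosen from $\epsilon$ and the size of the game alone. Each player uses only her own payoffs. The conclusion concerns the profiles played in individual periods, and not just their average.

The recurrent classes do not depend on $q$. Each supports an invariant distribution, and each contains $[x]$ for every profile $x$ played in it. This gives the following.

**Corollary 4.2** *With menus and memory as in Theorem 4.1, for every $G\in\mathcal G$ and every switching function, each recurrent class contains a state $[x]$ in which $x$ is an $\epsilon$-Nash equilibrium.*

### 4.1 Convergence in Finite Time

The next two results hold for every switching function, including the proportional one.

**Proposition 4.3** *Let $G$ be the mixed extension of a two-player finite game with rational payoffs. There are $n$ and $\bar m$ such that the following holds whenever $m\ge\bar m$ and the menus contain all lotteries whose probabilities are multiples of $1/n$. The recurrent classes are exactly the singletons $\{[x]\}$ in which $x\in M$ is a Nash equilibrium of $G$. Hence play almost surely stops at an exact equilibrium.*

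There are finitely many games of a given size whose payoffs have a given common denominator, so one pair $(n,\bar m)$ serves for all of them.

For any number of players, consider the following *stopping rule*. Each player is active or resting. Active players follow regret matching, and resting players repeat their actions. After each period, a player who could have gained $\epsilon$ or more against the current profile becomes or remains active. Every other active player independently goes to rest with probability $1/2$, and every other resting player keeps resting.

**Proposition 4.4** *For every $\epsilon>0$ there are $\eta>0$ and $\bar m$ such that, with $\eta$-dense menus, $m\ge\bar m$ and the stopping rule, play in every $G\in\mathcal G$ almost surely stops at an $\epsilon$-Nash equilibrium.*

### 4.2 Unobserved Lotteries

In case (I), formula (1) uses expected payoffs. Suppose instead that each period is a block of $n$ independent plays of the current lotteries, and that only the realized actions are observed. In (1), player $i$ replaces the function $\pi_i(\cdot,x_{-i}^s)$ by the average of $\pi_i(\cdot,a_{-i})$ over the opponents' realized profiles $a_{-i}$ in block $s$.

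**Proposition 4.5** *Let $\mathcal G$ consist of mixed extensions, and fix menus, $m$ and $k$ as in Theorem 4.1 with $K2^{-k}<\epsilon$. For all sufficiently large $n$, every $G\in\mathcal G$ and every initial history, the lower limit of the fraction of blocks whose lotteries form an $\epsilon$-Nash equilibrium is almost surely at least $1-\epsilon$.*

## 5 The Role of Memory

With unbounded memory, regret matching drives the empirical distribution of play to the set of correlated equilibria [10]. See [2, 9] for non-proportional switching functions. Theorem 4.1 gives a different guarantee, and its proof uses forgetting: each primary path starts from a state in which earlier records have been erased. The theorem does not address the question in [17] about the limit $m\to\infty$ with fixed pure actions and proportional switching.

Memory must nevertheless be long. Rich menus and steep switching functions are not enough.

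**Proposition 5.1** *For every $m\ge1$ there are a game with $2m+2$ players and two actions each, a pure profile $x$, and $\epsilon>0$ with the following property. For all menus of lotteries with $x\in M$ and every switching function, the process with memory $m$ started at $[x]$ never plays an $\epsilon$-Nash equilibrium.*

## 6 Proofs

*Proof of Proposition 3.3* (a) Let the players hold $x^t$ for $\lceil\lambda^tm\rceil$ periods, for $t=1,\ldots,T-1$, and then hold $x^T$ for $m$ periods. Since $\lambda^tm\ge1$, spell $t<T$ lasts at most $2\lambda^tm$ periods. Spells $r+1,\ldots,T-1$ therefore last at most $4\lambda^{r+1}m$ periods in total. For $r=0$ this is at most $m/2$, so all earlier spells are in memory at every switch.

A switch at date $0$ has regret at least $\gamma$. A later switch leaves an action other than $x_i^0$, so the periods of the initial state do not enter (1). If $r\ge1$ is the first date of that action, the regret is at least
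$$\gamma\lambda^r-4\lambda^{r+1}=4\lambda^{r+1}\ge\lambda^T.$$

(b) The sum in (1) has at most $m$ terms. If the regret exceeds $\tau$, so does one of them. □

We shall often perturb a recall path. Let $\phi_i$ assign a point of $X_i$ to each of the finitely many actions that player $i$ uses, and write $\phi(x)=(\phi_i(x_i))_i$. If $\phi$ is close enough to the identity, each $\phi_i$ is injective and all witnesses keep positive gains. Then $\phi(x^0),\ldots,\phi(x^T)$ is a recall path, and it is primary if the original path was. It remains a recall path if players who switch at the last step keep their original final actions. Perturbing only the initial actions shows that
$$x\in\overline{\mathcal R(z)}\ \text{ and }\ y\in\mathcal R(x)\quad\Longrightarrow\quad y\in\overline{\mathcal R(z)}.\tag{3}$$

The first lemma is needed only for analytic players.

**Lemma 6.1** *Let $f$ and $g$ be continuous and strictly concave on a compact convex set $Y$ of dimension at least two, and real-analytic in its interior. If their gradients are linearly dependent on a nonempty open set, then $\{f>f(c)\}=\{g>g(c)\}$ for every interior point $c$.*

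*Proof* By analyticity, the gradients are dependent throughout the interior. Take distinct interior points $c,c'$ with $f(c)=f(c')$, and let $p$ maximize $f$ on the segment between them.

Near $p$, $g$ is a function of $f$. If $\nabla f(p)\ne0$, this follows by using $f$ as a local coordinate. If $\nabla f(p)=0$, the level sets slightly below $f(p)$ bound small convex neighborhoods of $p$. They are connected smooth hypersurfaces, and $g$ is constant on each.

On each of the open segments $(c,p)$ and $(p,c')$, the derivative of $f$ does not vanish. On each, $g$ is therefore an analytic function of $f\in(f(c),f(p))$. These two functions agree near $f(p)$, hence everywhere, and so $g(c)=g(c')$. By symmetry, $f$ and $g$ have the same level sets in the interior.

Now fix an interior point $c$ that does not maximize $f$. On the convex set of interior points with $f>f(c)$, the function $g-g(c)$ has no zero, so its sign is constant. Since $\nabla f(c)\ne0$ and $\dim Y\ge2$, some other interior point lies on the level set of $c$. At the midpoint of the two, both $f$ and $g$ are larger, so the sign is positive.

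Finally, let $c'\in Y$ be any point with $f(c')>f(c)$. Choose an interior $\bar c$ with $f(c)<f(\bar c)<f(c')$. The preceding paragraph and continuity give $g(c')\ge g(\bar c)>g(c)$. The reverse inclusion follows by symmetry. □

For a player who is not scalar, let $e_i(x)$ be the unit vector along the gradient of $\pi_i$ in $x_i$. It is defined wherever $x_i$ is interior and $i$ is unsatisfied, and it is continuous there. For analytic players, continuity holds because pointwise convergence of differentiable concave functions to a differentiable limit on an open convex set implies locally uniform convergence of their gradients [16, Theorem 25.7].

For the next two lemmas, fix an admissible game and a profile $y$ that is not a Nash equilibrium. We use the following notation.

- $J$ is the set of players unsatisfied at $y$.
- $F$ is the set of profiles that agree with $y$ outside $J$.
- $F^\circ\subset F$ is the set of profiles at which every member of $J$ is unsatisfied and uses an interior action.
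- A *$J$-path* is a recall path from $y$ in which only members of $J$ switch. It is *complete* if all of them switch at its last step.
- $C$ is the set of endpoints of complete $J$-paths.

**Lemma 6.2** *Every $J$-path $x^0,\ldots,x^T$ has perturbations $\phi$, arbitrarily close to the identity and equal to it outside $J$, such that for all $i\in J$ and all dates $s,t$:*

(i) *$\phi_i(y_i)\in U_i(y)$, $\phi_i(x_i^t)\ne y_i$, and $\phi(x^t)\in F^\circ$;*

(ii) *if $i$ is not scalar, $x_i^s=x_i^t$ and $e_i(\phi(x^s))=e_i(\phi(x^t))$, then $U_i(\phi(x^s))=U_i(\phi(x^t))$.*

*Moreover, $x^T$ is in the closure of $C\cap F^\circ$.*

*Proof* The set $F^\circ$ is open in $F$, and it is dense. In case (II), this is because best replies are unique. In case (I), each $i\in J$ has two pure actions whose payoff difference is a polynomial on $F$ that does not vanish at $y$. Off its zero set, no interior $x_i$ is a best reply.

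Regard $\phi$ as a point in a finite product of copies of the sets $X_i$, $i\in J$. The perturbations near the identity with $\phi_i(y_i)\in U_i(y)$ for all $i\in J$ form a nonempty open set. Each map $\phi\mapsto\phi(x^t)$ is a coordinate projection onto $F$, so the other conditions in (i) are open and dense. Thus (i) holds on a nonempty open set $O$.

In case (I), (ii) is automatic. In case (II), consider the triples $(i,s,t)$ with $i\in J$ analytic and $x_i^s=x_i^t$. Choose $\phi\in O$ to maximize the number of triples whose two unit gradients differ. These differences persist near $\phi$. For every other triple, the unit gradients therefore agree on a neighborhood of $\phi$. Varying only $\phi_i(x_i^s)$ and applying Lemma 6.1 gives (ii).

For the last claim, take $z\in F^\circ$ close to $\phi(x^T)$ with $z_i\in U_i(\phi(x^T))$ for all $i\in J$. Then $y,\phi(x^0),\ldots,\phi(x^T),z$ is a complete $J$-path. □

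**Lemma 6.3** *For every $z\in C$ there is a primary path from $y$ to $z$.*

*Proof* Take a complete $J$-path ending at $z$, and apply Lemma 6.2 to the path without its last profile. If the perturbation is small, the last step keeps its witnesses. Rename the resulting recall path $x^0,\ldots,x^{T-1},x^T=z$.

*Copies.* For a small $\delta>0$, we choose for each $i\in J$ and $t<T$ a *copy* $c_i^t\in X_i$, within $\delta$ of $x_i^t$, with three properties.

(C1) No copy equals $y_i$, and $c_i^0\in U_i(y)$. If $c_i^s=c_i^t$, then $x_i^s=x_i^t$ and $U_i(x^s)=U_i(x^t)$. We call this set the *type* of the copy.

(C2) If $x_i^s=x_i^t$ and $U_i(x^t)\not\subseteq U_i(x^s)$, then $c_i^t$ is strictly better than $c_i^s$ against every $w_{-i}$ within $\delta$ of $x_{-i}^s$.

(C3) If $x_i^t\in U_i(x^s)$, where $s<T$ and $t\le T$, then every action within $\delta$ of $x_i^t$ is strictly better than $c_i^s$ against every such $w_{-i}$.

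Property (C3) holds for small $\delta$ by continuity. So do the first sentence of (C1) and the requirement that distinct actions have distinct copies. We arrange the rest as follows.

If $i$ is not scalar, put $c_i^t=x_i^t-\delta e_i(x^t)$. Lemma 6.2(ii) gives (C1). Under the hypothesis of (C2), it also shows that $e_i(x^s)\ne e_i(x^t)$. The payoff difference in (C2) is then
$$\delta\Bigl(\|\nabla_i\pi_i(x^s)\|\,\bigl(1-\langle e_i(x^s),e_i(x^t)\rangle\bigr)+o(1)\Bigr),$$
uniformly in $w_{-i}$. This is positive for small $\delta$.

If $i$ is scalar, fix an action $c$ that she uses before date $T$. Each set $U_i(x^t)$ with $t<T$ and $x_i^t=c$ is an interval adjacent to $c$, on its right or on its left. Those on the same side are nested. Assign the copy $c-\delta/j$ to the $j$th smallest distinct set on the right, and $c+\delta/j$ to the $j$th smallest on the left. This gives (C1).

Suppose $U_i(x^s)$ is on the right. Every set not contained in it then has its copy to the right of $c_i^s$. The best reply is continuous in the opponents' actions, so for small $\delta$ the function $\pi_i(\cdot,w_{-i})$ is strictly increasing on $[c-\delta,c+\delta]$. This gives (C2), and the left side is symmetric.

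*The path.* We construct a sequence
$$y,\ a^0,\ b^0,\ a^1,\ b^1,\ \ldots,\ a^{T-1},\ b^{T-1},\ z.$$
Players outside $J$ never move. For $i\in J$, both $a_i^t$ and $b_i^t$ are copies of $x_i^t$, defined recursively.

- If $t\ge1$, $x_i^t=x_i^{t-1}$, and the type of $b_i^{t-1}$ contains $U_i(x^t)$, put $a_i^t=b_i^{t-1}$. Otherwise put $a_i^t=c_i^t$. In both cases the type of $a_i^t$ contains $U_i(x^t)$.
- If $i$ switches at date $t$ and $x_i^{t+1}$ is not in the type of $a_i^t$, put $b_i^t=a_i^s$, where $s\le t$ is a witness of the switch. Otherwise put $b_i^t=a_i^t$. Thus, whenever she switches at $t$, the type of $b_i^t$ contains $x_i^{t+1}$.

The step from $y$ to $a^0$ is a better reply for every member of $J$, and none of them leaves $y_i$ again.

Every copy that is used first appears as $a_i^r=c_i^r$ for some $r$. At that point the opponents play $a_{-i}^r$, which is within $\delta$ of $x_{-i}^r$. Every departure from this copy is of one of two kinds. It goes to a copy of the same action whose type is not contained in $U_i(x^r)$, or it goes to a point within $\delta$ of some $x_i^{t+1}\in U_i(x^r)$. By (C2) or (C3), it is a strict improvement against $a_{-i}^r$. Hence the sequence is a primary path. □

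*Proof of Proposition 3.4* Suppose, to the contrary, that
$$x\in\overline{\mathcal R(z)}\quad\text{whenever }x\rightsquigarrow z.\tag{4}$$
Among the profiles $y$ with $x\rightsquigarrow y$, choose one with the largest number of unsatisfied players. This number is positive because $x\rightsquigarrow x$. Define $J$, $F$, $F^\circ$ and $C$ from $y$. By Lemma 6.3, $x\rightsquigarrow z$ for all $z\in C$.

*Step 1: players outside $J$ never move.* Suppose some $j\notin J$ is unsatisfied at the endpoint of a $J$-path. By Lemma 6.2, she is also unsatisfied at some profile in $C\cap F^\circ$. This contradicts the choice of $y$. The first switch by a player outside $J$ would need such an endpoint as its witness. Hence every recall path from $y$ is a $J$-path. It follows that $\mathcal R(y)\subseteq F$ and, by Lemma 6.2, that $C$ is dense in $\mathcal R(y)$.

*Step 2: $z'\in\mathcal R(z)$ for all $z,z'\in C$.* By (3) and (4), $\mathcal R(z)$ contains profiles $y'$ arbitrarily close to $y$. They lie in $F$, because $\mathcal R(z)\subseteq\mathcal R(y)$. Take a complete $J$-path ending at $z'$, and replace $y_i$ by $y_i'$ at every date before the last. For $y'$ close enough to $y$, this is a recall path from $y'$ to $z'$.

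*Step 3: $C$ is a product set.* Put $C_i=\bigcup_{w\in C}U_i(w)$ for $i\in J$, and $C_i=\{y_i\}$ otherwise. If $z\in C$ and $i\in J$, then $z_i\in U_i(w)$ for some $w\in\mathcal R(y)$. By density, $w$ can be taken in $C$. Thus $C\subseteq\prod_iC_i$.

Conversely, let $z\in\prod_iC_i$. For each $i\in J$ choose $w^i\in C$ with $z_i\in U_i(w^i)$. Follow a recall path from $y$ to a point of $C$. By Step 2, we can continue with a loop, itself a recall path, that visits every $w^i$ and returns to this point.

Now take the members of $J$ one at a time. While the others stand still, player $i$ repeats her own switches from the loop, in order, until her action is $w_i^i$. Each repeated switch keeps its earlier witness. Finally, every $i\in J$ switches to $z_i$ simultaneously, with the visit to $w^i$ as witness. This is a complete $J$-path, so $z\in C$.

Together with Step 1, this shows that
$$C=\prod_iC_i\qquad\text{and}\qquad U_i(w)\subseteq C_i\ \text{ for all }i\text{ and all }w\in C.\tag{5}$$

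*Step 4: each $C_i$ is convex.* Let $\bar c$ lie strictly between distinct points $c,c'\in C_i$. In case (II), $\bar c$ is strictly better than the worse of the two against any $w_{-i}\in C_{-i}$, so $\bar c\in C_i$ by (5). In case (I) the same argument applies, unless $c$ and $c'$ earn the same against every $w_{-i}\in C_{-i}$. In that event, $\bar c$ belongs to each set $U_i(w)$, $w\in C$, that contains $c$.

*Step 5: $C$ contains a Nash equilibrium.* We use the fact that a game with nonempty compact convex action sets in Euclidean spaces, and continuous payoffs that are quasi-concave in own actions, has a Nash equilibrium [3].

In case (I), every nonempty $U_i(w)$ contains a pure action. Restrict each $i\in J$ to the convex hull of the pure actions in $C_i$, and fix the other players at $y$. Let $x^*$ be an equilibrium of this restricted game. By Step 4, $x^*\in C$. If some player were unsatisfied at $x^*$, she would belong to $J$. By (5) she would have a better pure action in $C_i$, which is impossible.

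In case (II), let $x^*$ be an equilibrium of the game restricted to $\overline C$. Any element of $U_i(x^*)$ would also lie in $U_i(w)$ for nearby $w\in C$, hence in $C_i$, which is impossible. So $x^*$ is an equilibrium of $G$, and $x_i^*$ is the unique best reply to $x_{-i}^*$. If $C_i\ne\{x_i^*\}$, choose $c\in C_i\setminus\{x_i^*\}$. For $w_{-i}\in C_{-i}$ close to $x_{-i}^*$ we have $x_i^*\in U_i(c,w_{-i})\subseteq C_i$. Thus $x^*\in C$.

In both cases, $x\rightsquigarrow x^*$ and $\mathcal R(x^*)=\{x^*\}$. By (4), $x=x^*$, a contradiction. □

*Proof of Theorem 4.1* Let $Z$ be the set of pairs $(G,x)\in\mathcal G\times X$ such that $x$ is not an $\epsilon$-Nash equilibrium of $G$. It is compact.

Fix $(G,x)\in Z$. Take $z$ from Proposition 3.4 and a chain of $n$ primary paths from $x$ to $z$. Let $T$ bound their lengths, let $\ell\ge1$ be the total number of individual switches, and let $2\gamma$ be the smallest gain of a first-date witness. Put
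$$\rho=(\gamma/8)^T,\qquad\tau=(\rho/2)^\ell.$$
Choose $\theta>0$ small enough for the following three conditions.

1. If each action in the chain is moved by at most $\theta$, and the game is changed by at most $\theta$, the result is a chain of primary paths whose first-date witnesses have gain at least $\gamma$.
2. Any difference $\pi_i(w)-\pi_i(w')$ changes by less than $\tau$ when $w$, $w'$ and the game $G$ are each changed by at most $\theta$.
3. The distance from $x$ to $\mathcal R(z)$, computed in $G$, exceeds $2\theta$.

Finitely many of the open $\theta$-balls around such pairs cover $Z$. Let $\eta$ be the smallest of their radii, and let $\bar m$ exceed all the corresponding values of $1/\rho$.

Fix $\eta$-dense menus, $m\ge\bar m$, and a pair $(G',x')\in Z$ with $x'\in M$. Let $(G,x)$ be the center of a ball that contains it. Map each $x_i$ to $x_i'$, and map every other action in the chain to a nearest menu action. By condition 1, this gives a chain of primary paths of $G'$ in $M$. It leads from $x'$ to some $z'$ within $\theta$ of $z$.

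*Reaching $[z']$.* From a state whose latest profile is $x'$, let the players wait $m$ periods and then follow the chain as in Proposition 3.3(a). This takes at most $t^*=(2n+1)m$ periods and uses $\ell$ switches, each with regret at least $\rho$. By (2), a player repeats her action with probability at least $1/2$. The route therefore has probability at least
$$2^{-Nt^*}(\rho/2)^{k\ell}=2^{-Nt^*}\tau^k.\tag{6}$$

*Returning from $[z']$.* Let $S$ be the set of states reachable from $[z']$ using only switches with regret above $\tau$. Consider any such play, and replace $z_i'$ by $z_i$ wherever it occurs. Equal actions remain equal. By Proposition 3.3(b) and condition 2, the result is a recall path of $G$ from $z$. The original play thus stays within $\theta$ of $\mathcal R(z)$. By condition 3, no state in $S$ has latest profile $x'$.

Leaving $S$ requires a switch with regret at most $\tau$. In any one period this has probability at most $(\tau/2)^k\sum_i|M_i|$.

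*Comparing the two.* Let $\mu$ be an invariant distribution for $G'$, and let $\mu(x')$ be the mass of the states with latest profile $x'$. In the stationary process, the probability of entering $S$ in a given period equals the probability of leaving it. The route in (6) starts outside $S$ and enters it within $t^*$ periods. Hence
$$\mu(x')\,2^{-Nt^*}\tau^k\le t^*(\tau/2)^k\sum_i|M_i|,$$
that is,
$$\mu(x')\le 2^{-k}\,t^*\,2^{Nt^*}\sum_i|M_i|.$$
Bound $t^*$ over the finite cover and sum over $x'$ to obtain $K$. The last assertion follows because the empirical distribution of a finite Markov chain converges almost surely to an invariant distribution. □

*Proof of Proposition 4.3* From any profile, at most two moves to pure best replies lead to a Nash equilibrium or to a pure profile. Indeed, after one player has made such a move, only the other can be unsatisfied.

We claim that every pure profile $a$ satisfies $a\rightsquigarrow x^*$ for some equilibrium $x^*$. Suppose not. As there are finitely many pure profiles, we can choose a pure $x$ with $a\rightsquigarrow x$ such that $x\rightsquigarrow a'$ implies $a'\rightsquigarrow x$ for every pure $a'$. Whenever $x\rightsquigarrow z$, the preceding paragraph takes $z$ to a pure profile, and hence back to $x$. Since $x$ is not an equilibrium, this contradicts Proposition 3.4.

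Next we make the chain from $a$ to $x^*$ rational. Let $P_i$ be the set of lotteries of player $i$ that are supported within the support of $x_i^*$ and against which every action in the support of $x_{-i}^*$ is a best reply. It is a rational polytope containing $x_i^*$, and every profile in $P_1\times P_2$ is an equilibrium. Leave the rational lotteries of the chain fixed. Move the others to nearby rational lotteries, keeping $x_i^*$ within $P_i$. The result is a chain of primary paths from $a$ to an equilibrium.

Do this for every pure $a$. Let $n$ be a common denominator of the lotteries used, and take $\bar m$ from Proposition 3.3(a), large enough for all the paths in these chains. Inertia and at most two pure best replies take any state to a monomorphic state that is pure or an equilibrium. Hence some state $[x^*]$, with $x^*$ an equilibrium, can be reached from every state. All such states are absorbing. □

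*Proof of Proposition 4.4* For a nonempty set $J$ of players, consider the games among $J$ obtained from members of $\mathcal G$ by fixing the other players' actions. They form a compact set of admissible games. Choose $\eta$ and $\bar m$ so that Corollary 4.2 applies to all these sets.

Start from any state, and let $J$ be the set of active players. With positive probability they remain active, wait $m$ periods, and then follow a route to an $\epsilon$-Nash equilibrium of the game among $J$. If $J$ is empty, only the wait takes place. If a resting player becomes active on the way, begin again with the larger set. This happens at most $N$ times.

When a route is completed without a new activation, its endpoint is an $\epsilon$-Nash equilibrium of $G$. With positive probability everyone then goes to rest, and play stops. The chain is finite and such a stop can be reached from every state, so one occurs almost surely. □

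*Proof of Proposition 4.5* Let $P_G$ be the transition matrix of the original process. It is continuous in $G$. Consider the pairs $(G,\nu)$ in which the distribution $\nu$ gives mass at least $\epsilon$ to the states whose latest profile is not an $\epsilon$-Nash equilibrium of $G$. They form a compact set, because $Z$ is closed. By Theorem 4.1, $\|\nu P_G-\nu\|_1$ is bounded below on this set by some $\kappa>0$.

Let $d_s$ be the largest error in the estimates of $\pi_i(a_i,x_{-i}^s)$ from block $s$, over all $i$ and $a_i\in A_i$. Its conditional expectation at the start of the block is at most $\sum_i|A_i|/\sqrt n$.

Let $h_t$ list the last $m$ lottery profiles. The function $q_k$ is Lipschitz on $[-1,1]$. Hence, given the past, the law of $h_{t+1}$ differs from $P_G(h_t,\cdot)$ in $\ell_1$ norm by at most $K'\sum_{t-m<s\le t}d_s$, where $K'$ depends on neither $G$ nor $n$.

Apply the strong law for bounded martingale differences to the errors $d_s$ and to the indicators of the states. Almost surely, every limit point $\nu$ of the empirical distribution of $(h_t)$ satisfies
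$$\|\nu P_G-\nu\|_1\le K'm\sum_i|A_i|/\sqrt n.$$
For large $n$ this is below $\kappa$. □

*Proof of Proposition 5.1* Arrange the players in teams $1,\ldots,m+1$ of two. Let $(a_l,b_l)\in[0,1]^2$ be the probabilities with which the members of team $l$ choose action 1. Extend the indices to all integers by
$$(a_{l+m+1},b_{l+m+1})=(1-a_l,1-b_l).$$
Put $\alpha=1/(16m)$. Suppose a player uses $a$, her partner uses $b$, and the preceding team uses $(a',b')$. Her payoff is $(1+aD)/2$, where
$$D=a'b'\,\frac{\alpha+b}{4}-(1-a')(1-b')\,\frac{\alpha+1-b}{4}+\bigl[a'(1-b')+(1-a')b'\bigr](2b-1).$$
Payoffs are multilinear and lie in $[0,1]$. Complementing $b$, $a'$ and $b'$ changes the sign of $D$, so the same formula describes incentives at every integer index. A player can raise $a$ only if the sum of $D$ over the remembered periods in which she used $a$ is positive. She can lower $a$ only if this sum is negative.

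Call a team *high* if both its entries are at least $1-\alpha$, and *low* if both are at most $\alpha$. We need two facts.

(A) *If $b\le\alpha$ and the preceding team is not high, then $D<0$.* By symmetry, let $a'<1-\alpha$. Now $D$ is affine in $b'$. It is negative at $b'=0$, and at $b'=1$ it is below $\alpha/2-\alpha(1-2\alpha)<0$.

(B) *If the preceding team is high, then $D\ge-2\alpha$. If also $b\ge1-\alpha$, then $D\ge1/4-3\alpha>2\alpha(m-1)$.* Both bounds follow from $D\ge a'b'b/4-(1-a'b')$.

Say that a profile has *front* $f$ if teams $f-m,\ldots,f-1$ are high and team $f$ is not. Teams $f+1,\ldots,f+m$ are then low. Let $x$ be the profile at which teams $1,\ldots,m+1$ all play $0$. It has front $1$.

We show by induction that every profile played has a front, which stays fixed or advances by one in each period. Let $f$ be the current front. The remembered profiles then have fronts $g\in[f-m+1,f]$.

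In every remembered period, team $f+1$ was low and team $f$ was not high. By (A), team $f+1$ stays low. Equivalently, team $f-m$ stays high.

Now let $f-m<l<f$. In remembered periods with $g<l$, team $l$ was low, so these periods do not enter its members' regrets. In those with $g\ge l$, team $l-1$ was high, so $D\ge-2\alpha$. In the current period, $D>2\alpha(m-1)$ by (B). The sum is positive, and team $l$ stays high. The next profile therefore has front $f$ or $f+1$.

The profiles that have a front are exactly those with $m$ consecutive high teams, so they form a compact set. This set contains no Nash equilibrium. Indeed, at an equilibrium with front $f$, (A) and (B) force teams $f-m,\ldots,f-1$ to play $(1,1)$. Both members of team $f$ then have $D>0$, so team $f$ is high, a contradiction. By compactness, the set contains no $\epsilon$-Nash equilibrium for some $\epsilon>0$. □
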